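# Complexity of GZ-Aggregates in Programs with Variables and Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alviano and Leone classified the complexity of propositional answer set programs whose aggregates follow the semantics of Gelfond and Zhang. This paper extends the classification to function-free programs with variables, for every fixed bound $\alpha\ge 2$ on predicate arities. Any single aggregate that is not constantly false makes coherence testing of negation-free programs $\Sigma^P_2$-hard without disjunction and $\Sigma^P_4$-hard with disjunction. The first bound rises to $\Sigma^P_3$ if the aggregate is not monotone. These bounds are tight for polynomial-time aggregates that count only up to a polynomial cap. Completeness results, also for cautious reasoning, are given for every combination of ODD, EVEN and comparisons ($\ge,\le,=,\ne$) of COUNT, SUM, AVG, MIN and MAX with constants written in binary. For capped aggregates, and unless the polynomial hierarchy collapses, the paper also determines when coherence testing can be compiled into the mainstream semantics in polynomial time and with bounded arity.

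## 1 Introduction

In answer set programming (ASP), a problem is described by logic rules whose stable models represent its solutions. Aggregates let a rule refer to all tuples that satisfy a condition. For instance, the rule

$$\mathit{hub}(X)\leftarrow \mathit{node}(X),\ \mathrm{COUNT}_{\ge 100}[Y_1,Y_2,Y_3:\mathit{link}(X,Y_1),\mathit{link}(Y_1,Y_2),\mathit{link}(Y_2,Y_3)]$$

selects the nodes at which at least 100 walks of length three start. Longer walks require more variables, but no predicate of arity above two. A program of bounded arity thus has polynomially many ground atoms, although its aggregates may range over exponentially many tuples.

Recursive aggregates have several competing semantics. Mainstream solvers implement F-stable models (Faber et al. 2011; Ferraris 2011). Gelfond and Zhang (2014) proposed G-stable models, under which a rule can use an aggregate only after every true atom contributing to it has been derived.

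Alviano and Leone (2015) determined the complexity of G-stable models for propositional programs with monotone, convex and non-convex aggregates. *Coherence testing*, the problem of deciding whether a stable model exists, is P-complete for monotone aggregates without negation and disjunction. It is NP-complete in the other disjunction-free cases, and $\Sigma^P_2$-complete with disjunction. Aggregates therefore never cost more than default negation in that setting.

The language of Gelfond and Zhang has variables, and the present paper extends the classification to function-free programs of bounded arity. Without aggregates, this step costs one level of the polynomial hierarchy: coherence testing with negation becomes $\Sigma^P_2$-complete, and $\Sigma^P_3$-complete if disjunction is added (Eiter et al. 2007). With aggregates, three new phenomena appear already at arity two.

First, aggregates go beyond negation. Every aggregate that is not constantly false makes negation-free disjunctive programs $\Sigma^P_4$-hard. This includes the aggregate that is always true, because the additional quantifier comes from the reduct. For the same reason, the tractable case of Alviano and Leone becomes $\Sigma^P_2$-hard, although it still has only one candidate model.

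Second, monotonicity matters even when negation is available. Consider polynomial-time aggregates that count only up to a polynomial cap and are not all constantly false. The disjunction-free problem is $\Sigma^P_2$-complete if they are all monotone, and $\Sigma^P_3$-complete otherwise.

Third, counting with bounds in binary reverses the usual order of difficulty. In the presence of negation or disjunction, the non-convex aggregates $\mathrm{COUNT}_{\ne k}$ lie one level *below* the monotone aggregates $\mathrm{COUNT}_{\ge k}$ in the polynomial hierarchy relative to PP.

Theorem 1 collects the classification, and its first row recovers the propositional results. Section 4 derives a consequence for compiling G-stable into F-stable semantics. Proofs are given in the appendices.

## 2 Background

**Aggregates.** An *aggregate* $a$ is a Boolean function on finite multisets of integers, referred to by a name of length $|a|$. It is *monotone* if $a(M)$ and $M\subseteq M'$ imply $a(M')$. A *family* $\Gamma$ is a set of aggregates. It is called

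- *monotone* if all its members are monotone;
- *nontrivial* if some member is true on some multiset;
- *polynomial* if $a(M)$ is computable in polynomial time from the name of $a\in\Gamma$ and from $M$, with elements and multiplicities in binary;
- *capped* if it is polynomial and, for some polynomial $\pi$, lowering all multiplicities above $\pi(|a|)$ to $\pi(|a|)$ never changes $a(M)$.

The *standard families* are $\{\mathrm{ODD}\}$ and $\{\mathrm{EVEN}\}$, which test the parity of $|M|$, and the families $f_\odot=\{f_{\odot k}\mid k\in\mathbb Z\}$. Here $f$ is COUNT, SUM, AVG, MIN or MAX, $\odot\in\{\ge,\le,=,\ne\}$, $k$ is written in binary, and $f_{\odot k}(M)$ means $f(M)\odot k$. On the empty multiset, MIN is $+\infty$, MAX is $-\infty$, and every AVG aggregate is false. The MIN and MAX families are capped. So is COUNT if its bound is fixed or written in unary.

**Syntax.** A term is a variable or an integer constant, and an atom is a predicate applied to terms. An *aggregate atom* has the form $a[\bar Y:\gamma]$. Its *condition* $\gamma$ is a conjunction of atoms, and $\bar Y$ is a nonempty list of distinct variables of $\gamma$. These variables are *local* to the aggregate atom, and all other variable occurrences are *global*. A literal is an aggregate atom, or an atom preceded by zero or more occurrences of the negation symbol ${\sim}$. A program is a finite set of rules

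$$p_1\vee\dots\vee p_m\leftarrow l_1,\dots,l_n\qquad(m\ge1,\ n\ge0),$$

where the atoms $p_i$ form the head $H(r)$ of the rule $r$ and the literals $l_j$ form its body $B(r)$.

A *$\Gamma$-program* uses only aggregates in $\Gamma$. The *arity* of a program is the largest arity of its predicates. A program is *flat* if each condition is a single atom, and *propositional* if it is flat and has no global variables.

**Semantic notions.** Variables range over the constants occurring in the atoms of the program $\Pi$. An *instance* of a rule replaces its global variables by constants. An interpretation $I$ is a set of ground atoms over the predicates and constants of $\Pi$.

Let $A=a[\bar Y:\gamma]$ occur in an instance. A *solution* of $A$ in $I$ is a tuple $\bar c$ with $\gamma(\bar c)\subseteq I$. The *multiset of $A$* contains the first component of each solution, and $I\models A$ if $a$ is true on this multiset. The set $\mathit{dep}(A,I)$ is the union of the sets $\gamma(\bar c)$ over all solutions. For an instance $r$, the set $\mathit{dep}(r,I)$ consists of the unnegated atoms of $B(r)$ and the members of $\mathit{dep}(A,I)$ for the aggregate atoms $A\in B(r)$. Other literals and rules are evaluated classically, and a *model* of $\Pi$ satisfies all instances.

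**G-stable and F-stable models.** Following Gelfond and Zhang (2014; 2016, Definition 1), the G-reduct is

$$G(\Pi,I)=\{H(r)\leftarrow \mathit{dep}(r,I)\mid r\text{ is an instance of a rule of }\Pi,\ I\models B(r)\}.$$

The F-reduct consists of the same instances $r$, with negated literals deleted and aggregate atoms kept. A model $I$ of $\Pi$ is *G-stable* (*F-stable*) if no proper subset of $I$ satisfies its G-reduct (F-reduct). Note that $I\models\Pi$ if and only if $I\models G(\Pi,I)$.

For propositional programs these definitions agree with those of Alviano and Leone (2015). Conversely, their aggregate on atoms $p_1,\dots,p_n$ can be written as $a[Y:d(Y)]$, using rules $d(i)\leftarrow p_i$ and an aggregate $a$ that ignores multiplicities.

**Example 1.** Take a graph on $\{1,\dots,n\}$ without isolated vertices, and let $\gamma$ contain $\mathit{ne}(Y_i,Y_j)$ for each edge $ij$. Consider the facts $\mathit{ne}(c,c')$ for distinct $c,c'\in\{1,2,3\}$, and the rule

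$$w\leftarrow \mathrm{COUNT}_{\ge0}[Y_1,\dots,Y_n: w,\gamma].$$

The aggregate is always true, so the facts together with $w$ form an F-stable model. In the G-reduct, $w$ occurs in the body of its own rule exactly when the condition has a solution. Hence a G-stable model exists if and only if the graph is not 3-colorable. ■

**Computational problems.** A program is *G-coherent* if it has a G-stable model, and *F-coherent* if it has an F-stable model. *G-coherence testing* asks whether a given program is G-coherent. *G-cautious* (*G-brave*) *reasoning* asks whether a given ground atom belongs to all (some) G-stable models.

**Complexity classes.** For an oracle $O$, let $\Sigma_k^O$ be the $k$-th level of the polynomial hierarchy relative to $O$, so that $\Sigma_2^O=\mathrm{NP}^{\mathrm{NP}^O}$. The class $\Theta_2^O$ is polynomial time with logarithmically many queries to $\mathrm{NP}^O$. The unrelativized classes are $\Sigma^P_k$ and $\Theta^P_2$. The prefixes $\exists$ and $\forall$ on a class denote quantification over strings of polynomial length. Reductions are polynomial-time many-one, and logspace for P-hardness.

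Suppose that a polynomial-time verifier accepts $n$ of its $2^q$ possible witnesses. The conditions "$n\ge2^{q-1}$", "$n=2^{q-1}$" and "$n$ is odd" define PP, $\mathrm{C_=P}$ and $\oplus\mathrm P$. The class GapP consists of the differences of #P functions. The following results are used.

- **(F1)** $\mathrm{PP}^{\oplus\mathrm P}\subseteq\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ (Toda 1991; see also Fortnow 2009, Lemma 1.3).
- **(F2)** $\mathrm{NP}^{\mathrm{PP}}=\exists\,\mathrm{PP}=\exists\,\mathrm{C_=P}$ (Torán 1991).
- **(F3)** $\mathrm P^{\oplus\mathrm P}=\oplus\mathrm P$ (Papadimitriou and Zachos 1983).
- **(F4)** Relative to any oracle, GapP contains the polynomial-time integer functions and is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many factors. Positivity of a GapP function is in PP relative to that oracle (Fenner et al. 1994).
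- **(F5)** Let $\emptyset\ne S\subseteq\{0,1\}^q$ with $q\ge1$. Choose $k\in\{2,\dots,q+1\}$ and then $k$ affine equations over GF(2), uniformly at random. With probability at least $1/(8q)$, the equations have exactly one solution in $S$ (Valiant and Vazirani 1986; in this form, Arora and Barak 2009, Section 17.4).

## 3 Complexity

Besides capped families, three kinds of families are distinguished. In the following list, $f$ ranges over COUNT, SUM and AVG.

- A *parity family* is the union of a capped family, possibly empty, with a nonempty subset of $\{\mathrm{ODD},\mathrm{EVEN}\}$.
- A *disequality family* is the union of a capped or parity family, possibly empty, with one or more of the families $f_{\ne}$.
- A *threshold family* is any polynomial family that includes some $f_\ge$, $f_\le$ or $f_=$.

Every union of standard families is capped or of one of these kinds. The use of negation and disjunction gives three cases.

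- **(A)** Neither is allowed, and $\Gamma$ is monotone.
- **(B)** Disjunction is not allowed, and either negation is allowed or $\Gamma$ is not monotone.
- **(C)** Disjunction is allowed, with or without negation.

**Theorem 1.** *Fix $\alpha\ge2$ and a nontrivial polynomial family $\Gamma$. For each row and column of Table 1 that applies to $\Gamma$, G-coherence testing for the corresponding $\Gamma$-programs of arity at most $\alpha$ is complete for the class shown.*

**Table 1.** Complexity of G-coherence testing at bounded arity. A dash marks a case that cannot occur.

| Programs | Family $\Gamma$ | (A) | (B) | (C) |
|---|---|---|---|---|
| propositional | any | P | NP | $\Sigma^P_2$ |
| flat | any | $\Theta^P_2$ | $\Sigma^P_2$ | $\Sigma^P_3$ |
| all | capped, monotone | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_4$ |
| all | capped, not monotone | – | $\Sigma^P_3$ | $\Sigma^P_4$ |
| all | parity | – | $\Sigma_2^{\oplus\mathrm P}$ | $\Sigma_3^{\oplus\mathrm P}$ |
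| all | disequality | – | $\mathrm{NP}^{\mathrm{PP}}$ | $\Sigma_2^{\mathrm{PP}}$ |
| all | threshold | $\Theta_2^{\mathrm{PP}}$ | $\Sigma_2^{\mathrm{PP}}$ | $\Sigma_3^{\mathrm{PP}}$ |

The first row is the classification of Alviano and Leone, stated for individual families. Theorem 1 is the conjunction of Theorems 2 and 4 below.

### 3.1 Complexity of Coherence Testing

At bounded arity, interpretations and single instances have polynomial size. Membership then depends on the cost of two operations: *evaluation* decides $I\models A$, and *expansion* computes $\mathit{dep}(A,I)$.

**Lemma 1.** *Let $\Gamma$ be polynomial and the arity bounded. Expansion takes polynomial time with an NP oracle. Evaluation is in $\mathrm P^{\mathrm{PP}}$. It is in $\mathrm P^{\mathrm{NP}}$ for capped families, in NP for capped monotone families, and in $\oplus\mathrm P$ for ODD and EVEN. Both operations take polynomial time for flat programs and for programs of arity at most one.*

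The reduct may be exponentially large, but its rules can be guessed one at a time.

**Lemma 2.** *At bounded arity, if evaluation is in $\mathrm P^O$, then G-coherence testing of disjunction-free programs is in $\Sigma_2^O$. If expansion also takes polynomial time with oracle $O$, then the problem is in $\Theta_2^O$ in case (A), and in $\Sigma_3^O$ in case (C).*

The parity and disequality rows need a finer argument, which replaces satisfiability by parity. A *$(q,\ell)$-filter* is a list $h=(h_1,\dots,h_t)$ with $t=8q(\ell+1)$, where each $h_i$ is a system of $q+1$ affine equations in $q$ unknowns over GF(2). Filters are identified with the bit strings of length $t(q+1)^2$. A filter *isolates* $S\subseteq\{0,1\}^q$ if some $h_i$ has exactly one solution in $S$.

**Lemma 3.** *For any collection of at most $2^\ell$ nonempty subsets of $\{0,1\}^q$, some $(q,\ell)$-filter isolates all of them.*

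For disequality families, the search for a violated instance can moreover be replaced by a single sum of squares. This saves one quantifier.

**Theorem 2.** *Under the assumptions of Theorem 1, G-coherence testing belongs to the classes in Table 1.*

The hardness proofs use programs of arity two with ground heads, each containing a designated set $D$ of facts. A predicate is *static* if it occurs in heads only within $D$. Circuits consist of NAND gates and are encoded as follows.

**Definition 1.** The set $D$ contains $\mathit{bit}(0)$, $\mathit{bit}(1)$, $\mathit{one}(1)$ and, for all $b,b'\in\{0,1\}$,

$$\mathit{left}(2b+b',b),\qquad \mathit{right}(2b+b',b'),\qquad \mathit{out}(2b+b',1-bb').$$

For a circuit $C$, the conjunction $[C]$ has one variable for each wire. It contains $\mathit{bit}(X)$ for each input $X$, and $\mathit{one}(R)$ for the output wire $R$. For each gate with inputs $P,Q$ and output $R'$, it contains $\mathit{left}(E,P),\mathit{right}(E,Q),\mathit{out}(E,R')$, where $E$ is fresh. The list of all variables of $[C]$ other than the inputs is written $\bar E$.

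By induction on the gates, an input assignment has exactly one extension satisfying $[C]$ in $D$ if $C$ accepts it, and none otherwise.

A *test* $\beta(\bar X)$ is a negation-free rule body over static predicates. It *holds at* a bit string $x$ if some instance with $\bar X=x$ is true in $D$. A family $\Gamma$ *tests* a class $\mathcal K$ if the following is possible for each $R\in\mathcal K$: given a string $\sigma$ and $1^n$, construct in polynomial time a test over $\Gamma$ that holds at $x\in\{0,1\}^n$ exactly when $(\sigma,x)\in R$.

**Lemma 4.** *The empty family tests NP. Parity families test $\mathrm{NP}^{\oplus\mathrm P}$, disequality families test $\mathrm{coC_=P}$, and threshold families test $\mathrm{NP}^{\mathrm{PP}}$.*

The next construction works for any nontrivial $\Gamma$. Fix $a\in\Gamma$, a multiset $M=[c_1,\dots,c_m]$ on which $a$ is true, and an integer $c$. Write $M+n[c]$ for $M$ with $n$ further copies of $c$. If $\Gamma$ is not monotone, choose $a,M,c$ so that $a$ is false on $M+[c]$. Such a choice is found by adding one element at a time along a violation of monotonicity.

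**Definition 2.** A *flag* $p$ is the atom $e_p(0,c)$, where the predicate $e_p$ is reserved for $p$. The set $D$ contains $\mathit{sel}(0,1)$ and, for $1\le j\le m$, the facts $e_p(j,c_j)$ and $\mathit{sel}(j,0)$. For a circuit $C(\bar X,\bar Y)$, let $\hat C(\bar X,S,\bar Y)$ compute $(S\wedge C)\vee(\neg S\wedge\bar Y=\bar0)$. Define

$$\langle p\rangle=a[W,K:e_p(K,W)],$$

$$\langle p,C\rangle=a[W,K,S,\bar Y,\bar E:e_p(K,W),\mathit{sel}(K,S),[\hat C]].$$

All inputs of $C$ other than $\bar Y$ are global in $\langle p,C\rangle$.

The facts supply the multiset $M$, and every further solution depends on $p$. Below, a *tautology* is a rule whose head atom occurs in its body.

**Lemma 5.** *Let $I\supseteq D$ contain only head atoms, and let $p$ be a flag. Let $A$ be $\langle p\rangle$, or $\langle p,C\rangle$ with $\bar X$ set to a bit string $x$. Put $n=0$ if $p\notin I$. Otherwise put $n=1$ or $n=|\{y\mid C(x,y)\}|$, respectively. Then the multiset of $A$ is $M+n[c]$, $\mathit{dep}(A,I)\subseteq D\cup\{p\}$, and $p\in\mathit{dep}(A,I)$ exactly when $n>0$. Consequently:*

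1. *The rule $p\leftarrow\langle p\rangle$ is violated if $p\notin I$. Otherwise it contributes at most a tautology to the reduct.*
2. *If $\Gamma$ is not monotone, then $\langle p\rangle$ is true exactly when ${\sim}p$ is, and it then depends only on $D$.*
3. *Let $p\in I$. If $\forall y\,C(x,y)$, then $\langle p,\neg C\rangle$ is true at $x$ and depends only on $D$. Otherwise, an instance with this atom in its body and with head $p$ contributes at most a tautology.*

Item 3 yields a universal quantifier through the reduct. A non-monotone aggregate also yields one within a test. The difficulty is that nothing is known about $a$ on $M+n[c]$ for $n\ge2$, and filters make these values irrelevant.

**Lemma 6.** *Let $\Gamma$ be non-monotone. From a circuit $C(\bar X,\bar Z,\bar Y)$ one can construct in polynomial time a test $\beta(\bar X,\bar H)$ over $\Gamma$ such that, for every $x$,*

$$\exists z\,\forall y\ C(x,z,y)\iff \beta\text{ holds at }(x,h)\text{ for all }h.$$

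Tests are turned into programs in three ways, one for each column of Table 1.

**Definition 3.** Let $p_i$, $p_i'$ and $w$ be flags outside $D$, and let $g_i$, $s_j$ be fresh predicates. Each program below includes $D$.

For tests $\varphi_i,\psi_i$ with empty lists $\bar X$, program $\Pi_A$ has the rules

$$p_i\leftarrow\psi_i,\qquad p_i\leftarrow\varphi_i,\langle p_i\rangle .$$

For a test $\beta(U_1,\dots,U_n)$, program $\Pi_B(\beta)$ has, for $i\le n$, the rules

$$p_i\leftarrow{\sim}p_i',\qquad p_i'\leftarrow{\sim}p_i,\qquad g_i(1)\leftarrow p_i,\qquad g_i(0)\leftarrow p_i',$$

$$w\leftarrow{\sim}w,\ g_1(U_1),\dots,g_n(U_n),\ \beta .$$

For a body $\beta(U_1,\dots,U_n,V_1,\dots,V_k)$, program $\Pi_C(\beta)$ has, for $i\le n$ and $j\le k$, the rules

$$g_i(0)\vee g_i(1)\leftarrow,\qquad s_j(0)\vee s_j(1)\leftarrow,\qquad s_j(0)\leftarrow w,\qquad s_j(1)\leftarrow w,$$

$$w\leftarrow\langle w\rangle,\qquad w\leftarrow g_1(U_1),\dots,g_n(U_n),\ s_1(V_1),\dots,s_k(V_k),\ \beta .$$

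**Lemma 7.**

1. *$\Pi_A$ is G-coherent if and only if $\psi_i$ holds for every $i$ for which $\varphi_i$ holds.*
2. *$\Pi_B(\beta)$ is G-coherent if and only if $\beta$ fails at some $u$. If $\Gamma$ is not monotone, this remains true after each ${\sim}p$ is replaced by $\langle p\rangle$.*
3. *Let $\beta$ be a test, and let $R(u,v)$ say that it holds at $(u,v)$. Alternatively, for a circuit $C(\bar U,\bar V,\bar Z,\bar Y)$, let $\beta$ be $\mathit{bit}(\bar Z),\langle w,\neg C\rangle$, and let $R(u,v)$ be $\exists z\forall y\,C(u,v,z,y)$. In both cases, $\Pi_C(\beta)$ is G-coherent if and only if $\exists u\forall v\,R(u,v)$.*

Here $\mathit{bit}(\bar Z)$ abbreviates the atoms $\mathit{bit}(Z)$ for $Z$ in $\bar Z$. The following lower bounds require no assumption on how the aggregate is computed.

**Theorem 3.** *Let $a$ be any aggregate that is not constantly false. For negation-free $\{a\}$-programs of arity two, G-coherence testing is*

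1. *$\Sigma^P_2$-hard without disjunction;*
2. *$\Sigma^P_3$-hard without disjunction, if $a$ is not monotone;*
3. *$\Sigma^P_4$-hard with disjunction.*

*In items 1 and 3, two aggregate atoms per program suffice.*

For polynomial-time aggregates, arity two is optimal in all three items unless the polynomial hierarchy collapses. Indeed, at arity one Lemmas 1 and 2 give the upper bounds $\Theta^P_2$, $\Sigma^P_2$ and $\Sigma^P_3$ in cases (A), (B) and (C). For item 1, this remark concerns monotone $a$.

The remaining lower bounds combine Lemmas 4 and 7.

**Theorem 4.** *Under the assumptions of Theorem 1, G-coherence testing is hard for the classes in Table 1.*

### 3.2 Complexity of Cautious Reasoning

Each membership procedure finds a G-stable model before it accepts, so it can also inspect the query atom. Conversely, coherence can be read off a query about an underivable atom or a fact.

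**Theorem 5.** *In every case of Theorem 1, G-brave reasoning is complete for the class in Table 1, and G-cautious reasoning is complete for the complementary class.*

In particular, G-cautious reasoning at arity two is $\Pi^P_4$-complete for negation-free disjunctive programs whose only aggregate is $\mathrm{COUNT}_{\ge0}$.

## 4 Compilation

Alviano and Leone (2015) give two polynomial rewritings from G-stable to F-stable semantics. Both keep the aggregate functions of the propositional input program. For programs with variables, one would like a rewriting that does the same without grounding and without unbounded arities.

Such a rewriting may be impossible even if only coherence has to be preserved. With capped monotone aggregates, a violated rule of the F-reduct has a short witness. F-coherence therefore stays in $\Sigma^P_3$, one level below G-coherence. By Lemma 6, any non-monotone aggregate in the target language supplies the missing level.

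**Theorem 6.** *Assume $\Sigma^P_3\ne\Sigma^P_4$. Let $\Gamma,\Gamma'$ be capped families with $\Gamma$ nontrivial, let $\alpha,\alpha'\ge2$, and allow negation and disjunction. The following are equivalent.*

1. *Some polynomial-time function maps each $\Gamma$-program $\Pi$ of arity at most $\alpha$ to a $\Gamma'$-program of arity at most $\alpha'$ that is F-coherent exactly when $\Pi$ is G-coherent.*
2. *$\Gamma'$ is not monotone.*

## 5 Related Work

The closest work is that of Alviano and Leone (2015). The proof of Lemma 2 lifts their least-fixpoint argument for monotone programs. Items 1 and 2 of Lemma 5 extend their simulations of constraints and negation from particular aggregates to arbitrary ones. The later survey by Alviano et al. (2023) compares the complexity of several aggregate semantics, again for propositional programs.

Other classifications for propositional programs include that of Truszczyński (2011), which concerns the shapes of aggregate-free rules. Alviano and Faber (2013) show that any single non-convex aggregate takes disjunction-free programs to the second level under F-stable semantics. Theorem 3 is a statement of the same kind for G-stable semantics with variables.

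Bounded arities were studied by Eiter et al. (2007) for programs without aggregates. The use of a long rule body as an NP test is taken from that line of work, and $\Pi_C$ follows the saturation technique of Eiter and Gottlob (1995). Mauá and Cozman (2020) consider aggregates together with bounded arities in their analysis of probabilistic answer set programming. To the author's knowledge, the complexity of G-stable semantics at bounded arity had not been determined.

The classes built from quantifiers over PP and $\mathrm{C_=P}$ go back to Wagner (1986). Lemma 3 is the standard combination of Valiant–Vazirani isolation with the union bound of Adleman (1978). Guessing and verifying a filter follows the familiar proof that BPP is low for $\Sigma^P_2$. Summing squares is likewise a standard device for GapP functions (Fenner et al. 1994).

## 6 Conclusion

The propositional classification of G-stable semantics has been extended to function-free programs of bounded arity. The extension covers all nontrivial capped families and all unions of standard families. Once conditions may be conjunctions, the G-reduct contributes a quantifier of its own, and every aggregate that is not constantly false makes disjunctive programs $\Sigma^P_4$-hard. For capped monotone aggregates, this separates the two semantics unless the polynomial hierarchy collapses.

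Table 1 does not give the exact complexity of non-flat programs for polynomial families outside the kinds considered. For nontrivial families of that sort, the complexity lies between the bounds of Theorem 3 and the last row of the table.

## Appendix A. Proofs of Section 3

**Proof of Lemma 1.** There are polynomially many ground atoms. Whether a given one occurs in $\gamma(\bar c)$ for some solution $\bar c$ is an NP question. This proves the claim on expansion.

For each of the polynomially many constants, the number of solutions starting with that constant is a #P function. The multiset of $A$ can thus be computed with a #P oracle, and evaluation is in $\mathrm P^{\mathrm{PP}}$. The claim for ODD and EVEN follows from the definition of $\oplus\mathrm P$ and (F3).

For a capped family, it suffices to ask, for each constant and each $j\le\pi(|a|)$, whether $j$ distinct solutions start with that constant. These are NP questions. If the family is also monotone, guess a set of solutions with at most $\pi(|a|)$ members per first component, and accept if $a$ is true on its multiset. This is sound by monotonicity and complete by the cap.

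In a flat program, an aggregate atom has a bounded number of local variables, so its solutions can be listed. At arity at most one, each atom of a condition constrains at most one variable. The solutions then form a Cartesian product of explicitly computable sets, or the empty set. Both the multiplicities and $\mathit{dep}(A,I)$ are obtained from this product in polynomial time. □

**Proof of Lemma 2.** An interpretation $I$ fails to be a model exactly when some instance has a true body and a head disjoint from $I$. This is an $\mathrm{NP}^O$ question.

*Disjunction-free programs.* The reduct is a definite program, so a model $I$ is G-stable exactly when it is the least model of its reduct. This holds exactly when $I$ has a *certificate*: a sequence $r_1,\dots,r_{|I|}$ of instances whose heads enumerate $I$, such that

$$I\models B(r_i)\quad\text{and}\quad \mathit{dep}(r_i,I)\subseteq H(r_1)\cup\dots\cup H(r_{i-1})\qquad\text{for all }i.$$

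Guess $I$ and a certificate. By Lemma 1 and the assumption on evaluation, an $\mathrm{NP}^O$ oracle suffices to check the certificate and to check $I\models\Pi$. This gives $\Sigma_2^O$.

*Case (A).* The operator mapping $K$ to the heads of the instances with $K\models B(r)$ is monotone. Its least fixpoint $L$ is a model and is contained in every model $I$. Suppose that $I\models B(r)$ and $\mathit{dep}(r,I)\subseteq L$. Then each aggregate atom of $r$ has the same solutions in $L$ as in $I$. Hence $L\models B(r)$ and $H(r)\subseteq L$. This shows $L\models G(\Pi,I)$, so only $L$ can be G-stable.

Call a sequence of instances with distinct heads a *derivation* if each body is true in the set of the earlier heads. By monotonicity, all its heads lie in $L$. A derivation of length less than $|L|$ can be extended, since no proper subset of $L$ is a model. Therefore $|L|\ge s$ exactly when a derivation of length $s$ exists, which is an $\mathrm{NP}^O$ question.

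Binary search determines $|L|$ with logarithmically many queries. A last query asks for a derivation of length $|L|$ together with a certificate for its set of heads, which is necessarily $L$. This query is in $\mathrm{NP}^O$ by the assumption on expansion. The problem is thus in $\Theta_2^O$.

*Case (C).* A set $J$ violates $G(\Pi,I)$ exactly when some instance $r$ satisfies

$$I\models B(r),\qquad \mathit{dep}(r,I)\subseteq J,\qquad H(r)\cap J=\emptyset. \tag{1}$$

This is an $\mathrm{NP}^O$ question. Coherence says that there is a model $I$ such that every $J\subsetneq I$ violates $G(\Pi,I)$. It is therefore in $\Sigma_3^O$. □

**Proof of Lemma 3.** Choose the $t$ systems independently as in (F5), and pad each with equations $0=0$. A fixed nonempty set fails to be isolated with probability at most $(1-1/(8q))^t\le e^{-(\ell+1)}<2^{-\ell}$. By the union bound, some choice isolates all the sets. □

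**Proof of Theorem 2.** *Propositional programs.* Each rule is its own only instance. Hence the reduct, the model check and the fixpoint $L$ take polynomial time. The procedures above then run in P, NP and $\Sigma^P_2$, as in Alviano and Leone (2015).

*Flat programs, capped families and threshold families.* Apply Lemmas 1 and 2 with the empty oracle, an NP oracle and a PP oracle, respectively. The last choice works for every polynomial family.

This leaves cases (A) and (B) for capped monotone families. There evaluation is in NP, so failure to be a model is in NP. Certificates can also be checked with an NP oracle. The disjunction-free procedure therefore runs in $\Sigma^P_2$.

*Parity families.* Evaluation and expansion take polynomial time with oracles for $\oplus\mathrm P$ and SAT. Let $N$ be a polynomial bound on the bit length of their SAT queries for the input program. Regard each of the fewer than $2^{N+1}$ formulas of length at most $N$ as a formula in $N$ variables.

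Call an $(N,N+1)$-filter $h$ *good* if, for each satisfiable formula $\phi$ of this length, some $h_i$ has an odd number of solutions satisfying $\phi$. Good filters exist by Lemma 3. Failure to be good is in $\mathrm{NP}^{\oplus\mathrm P}$: guess $\phi$ and a satisfying assignment, and check that all $t$ counts are even. For a good $h$, a formula is satisfiable exactly when one of its $t$ counts is odd.

Now guess $h$ and verify that it is good. Given $h$, evaluation and expansion take polynomial time with a $\oplus\mathrm P$ oracle alone. The procedures of Lemma 2, with $h$ as an additional input, give $\Sigma_2^{\oplus\mathrm P}$ and $\Sigma_3^{\oplus\mathrm P}$.

*Disequality families.* Again guess a good filter $h$. It can be verified with a PP oracle, because $\mathrm{NP}^{\oplus\mathrm P}\subseteq\mathrm{PP}^{\oplus\mathrm P}\subseteq\mathrm P^{\mathrm{PP}}$ by (F1). Call an aggregate atom *special* if it uses $\mathrm{COUNT}_{\ne k}$, $\mathrm{SUM}_{\ne k}$ or $\mathrm{AVG}_{\ne k}$. Given $h$ and a $\oplus\mathrm P$ oracle, polynomial time suffices for all expansions and for evaluating all non-special literals.

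For a special atom $A$ with multiset $M_A$ in $I$, define $\mathit{gap}(A,I)$ in the three cases as

$$|M_A|-k,\qquad \Big(\sum_{b\in M_A}b\Big)-k,\qquad \sum_{b\in M_A}(b-k).$$

Then $I\models A$ exactly when $\mathit{gap}(A,I)\ne0$, including for AVG on the empty multiset. By (F4), $\mathit{gap}$ is a GapP function.

For an instance $r$, put $\delta(r,I)=0$ if some non-special literal of $B(r)$ is false in $I$. Otherwise let $\delta(r,I)$ be the product of $\mathit{gap}(A,I)^2$ over the special atoms of $B(r)$. Thus $\delta(r,I)\ge0$, and $\delta(r,I)>0$ exactly when $I\models B(r)$. Define

$$\Delta(I,J)=\sum_{r\,:\ \mathit{dep}(r,I)\subseteq J,\ H(r)\cap J=\emptyset}\delta(r,I).$$

When the side conditions are computed by means of $h$, (F4) shows that $\Delta$ is a $\mathrm{GapP}^{\oplus\mathrm P}$ function of $(\Pi,h,I,J)$. For good $h$, condition (1) shows that $\Delta(I,J)>0$ exactly when $J\not\models G(\Pi,I)$. By (F4) and (F1), this is decidable in $\mathrm P^{\mathrm{PP}}$. Taking $J=I$ decides whether $I\models\Pi$.

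Certificates can be checked in $\mathrm P^{\mathrm{PP}}$ by Lemma 1. Hence guessing $h$, $I$ and a certificate gives $\mathrm{NP}^{\mathrm{PP}}$ in case (B). Guessing $h$ and $I$, and quantifying universally over $J\subsetneq I$, gives $\Sigma_2^{\mathrm{PP}}$ in case (C). □

**Proof of Lemma 4.** In each case the verifier, with $\sigma$ fixed, is converted in polynomial time into a circuit. For NP, let $C(\bar X,\bar Z)$ check the witness $\bar Z$. Then $[C]$, with all variables global, is the required test.

For the other classes, consider a circuit $C(\bar X,\bar Z,\bar Y)$ with $q\ge1$ inputs $\bar Y$. Let $\nu(x,z)$ be the number of $y$ that it accepts. The multiset of

$$a[W,\bar Y,\bar E:\mathit{one}(W),[C]]$$

at $(x,z)$ consists of $\nu(x,z)$ ones. Taking $a$ to be ODD or EVEN tests the parity of $\nu$. Taking $\mathrm{COUNT}_{\odot2^{q-1}}$ or $\mathrm{SUM}_{\odot2^{q-1}}$ tests $\nu\odot2^{q-1}$, and the bound has $q$ bits.

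For AVG, add the facts $\mathit{twice}(0,0)$ and $\mathit{twice}(1,2)$, and let $C'$ compute $S\leftrightarrow C$ for a new input $S$. The atom

$$\mathrm{AVG}_{\odot1}[W,S,\bar Y,\bar E:\mathit{twice}(S,W),[C']]$$

has $2^q$ solutions, whose first components have average $2\nu/2^q$. It therefore also tests $\nu\odot2^{q-1}$.

The comparisons $\ge$, $=$ and $\ne$ thus give tests for PP, $\mathrm{C_=P}$ and $\mathrm{coC_=P}$. The comparison $\le$ gives PP after negating $C$. Either parity gives $\oplus\mathrm P$, which is closed under complement by (F3). Adding $\mathit{bit}(\bar Z)$ to the body quantifies $\bar Z$ existentially. The claims now follow from (F2) and from $\exists\,{\oplus\mathrm P}=\mathrm{NP}^{\oplus\mathrm P}$, a consequence of (F3). □

**A convention.** If $I$ is a model, then the head atoms in $I$ satisfy both of its reducts. Hence stable models contain only head atoms. Moreover, every model of a reduct contains $D$. In the remaining proofs it therefore suffices to consider interpretations that contain $D$ and consist of head atoms. Static predicates have the same extension in all of them. Atoms of $D$ are omitted from the bodies of reducts, and tautologies are ignored.

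**Proof of Lemma 5.** The true atoms of $e_p$ are $e_p(j,c_j)$ for $1\le j\le m$, together with $e_p(0,c)$ if $p\in I$. This proves the first claim for $\langle p\rangle$.

In $\langle p,C\rangle$, a value $K=j\ge1$ forces $W=c_j$, $S=0$ and $\bar Y=\bar0$. It gives exactly one solution, which uses only facts of $D$ other than $p$. The value $K=0$ requires $p\in I$ and forces $W=c$ and $S=1$. It gives one solution for each $y$ with $C(x,y)$, and each of these uses $p$ and facts of $D$. This proves the first claim for $\langle p,C\rangle$.

If $n=0$, the multiset is $M$, so $A$ is true and depends only on $D$. If $n>0$, an instance with $A$ in its body is either absent from the reduct or has $p$ in its reduced body. Items 1 and 3 follow. For item 2, use in addition that $a$ is false on $M+[c]$. □

**Proof of Lemma 6.** Take a fresh flag $d$ and add it to $D$, so that $e_d$ is static. Let $\bar H$ encode a $(|\bar Y|,|\bar Z|)$-filter $(h_1,\dots,h_t)$, where $|\bar Y|\ge1$ without loss of generality. Let $C_i(\bar X,\bar H,\bar Z,\bar Y)$ accept when $C$ rejects and $\bar Y$ solves $h_i$. Put

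$$\beta=\mathit{bit}(\bar Z),\langle d,C_1\rangle,\dots,\langle d,C_t\rangle .$$

Fix $x$. Suppose that some $z$ satisfies $\forall y\,C(x,z,y)$. For this $z$ and any $h$, all $t$ multisets equal $M$ by Lemma 5. Hence $\beta$ holds at $(x,h)$.

Otherwise, the sets $\{y\mid\neg C(x,z,y)\}$ are nonempty for all $z$. There are at most $2^{|\bar Z|}$ of them, so some $h$ isolates them all by Lemma 3. For this $h$ and every $z$, one of the $t$ multisets equals $M+[c]$, on which $a$ is false. Hence $\beta$ fails at $(x,h)$. □

**Proof of Lemma 7.** (1) The rules for different $i$ share only static predicates, so they can be treated separately. If $\psi_i$ holds, then $p_i$ is a fact of every reduct, and making it true satisfies both rules. Suppose that $\psi_i$ fails. If $p_i$ is true, all rules for $p_i$ in the reduct are tautologies by Lemma 5. Thus $p_i$ is false in any G-stable model. When $p_i$ is false, $\langle p_i\rangle$ is true, and the two rules are satisfied exactly when $\varphi_i$ fails.

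(2) By the convention, the last rule acts as the set of rules

$$w\leftarrow{\sim}w,g_1(u_1),\dots,g_n(u_n),$$

one for each $u$ at which $\beta$ holds. The other rules have one stable model for each $u\in\{0,1\}^n$, whose true $g$-atoms are the $g_i(u_i)$. The displayed rules eliminate exactly the models for which $\beta$ holds at $u$. By Lemma 5(2), replacing ${\sim}p$ by $\langle p\rangle$ changes neither models nor reducts.

(3) Write $g(u)=\{g_i(u_i)\mid i\le n\}$ and $s(v)=\{s_j(v_j)\mid j\le k\}$. Let $S^*$ be the set of all atoms $s_j(0)$ and $s_j(1)$. By Lemma 5(1), every model contains $w$, and hence $S^*$.

If $w\in I$, the rule $w\leftarrow\langle w\rangle$ contributes at most a tautology. The last rule contributes exactly

$$w\leftarrow g(u),s(v)\qquad\text{for all }u,v\text{ with }R(u,v)\text{ and }g(u)\cup s(v)\subseteq I. \tag{2}$$

For a test this follows from the convention. For the other form of $\beta$ it follows from Lemma 5(3).

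Suppose that $\forall v\,R(u,v)$, and let $I=D\cup g(u)\cup S^*\cup\{w\}$. Every head meets $I$, so $I$ is a model. Let $J\subseteq I$ satisfy the reduct. The facts and disjunctive rules force $D\cup g(u)\cup s(v)\subseteq J$ for some $v$. Then (2) gives $w\in J$, and so $S^*\subseteq J$. Thus $J=I$, and $I$ is G-stable.

Conversely, let $I$ be G-stable, and choose $u$ with $g(u)\subseteq I$. Suppose that $R(u,v)$ fails for some $v$. The set $J=D\cup g(u)\cup s(v)$ is contained in $I$ and omits $w$. It satisfies the facts, the disjunctive rules and the rules with body $w$. It also contains the body of no rule in (2). Hence $J$ satisfies the reduct, a contradiction. □

**Proof of Theorem 3.** Take $\Gamma=\{a\}$. Truth of $\exists u\forall v\exists z\forall y\,C$, for a circuit $C$, is $\Sigma^P_4$-complete. By Lemma 7(3), it is equivalent to G-coherence of $\Pi_C(\beta)$ with $\beta=\mathit{bit}(\bar Z),\langle w,\neg C\rangle$. This program has no negation and two aggregate atoms, which proves item 3.

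If $\bar U$ and $\bar V$ are empty, the same program has no disjunction and expresses $\exists z\forall y\,C$. This proves item 1.

For item 2, truth of $\exists x\,\neg\exists z\forall y\,C$ is $\Sigma^P_3$-complete. The formula is true exactly when the test $\beta$ of Lemma 6 fails at some $(x,h)$. Apply the negation-free version of Lemma 7(2) with $\bar U=(\bar X,\bar H)$. □

**Proof of Theorem 4.** The two capped rows follow from Theorem 3, applied to a suitable member of $\Gamma$.

*Propositional programs.* The following problems on variable-free, aggregate-free programs are hard for P, NP and $\Sigma^P_2$, respectively (Dantsin et al. 2001; Eiter and Gottlob 1995):

- whether an atom $p$ is in the least model of a definite program;
- whether a disjunction-free program with single negations has a stable model;
- whether an atom $p$ is in some minimal model of a negation-free disjunctive program.

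Rename all atoms to flags. In the first and third problem, add $p\leftarrow\langle p\rangle$. By Lemma 5(1), this keeps exactly the stable models containing $p$. In the second problem, if negation is not allowed then $\Gamma$ is not monotone, and Lemma 5(2) removes negation. All three reductions run in logarithmic space.

*Cases (B) and (C) in the remaining rows.* If $\Gamma$ tests $\mathcal K$, then Lemma 7 gives hardness for $\exists\,\mathrm{co}\mathcal K$ in case (B) and for $\exists\forall\,\mathcal K$ in case (C). For $\mathcal K=\mathrm{NP}^O$ these classes are $\Sigma_2^O$ and $\Sigma_3^O$. By Lemma 4, this settles the parity and threshold rows. It also settles the flat row, since tests for NP use no aggregates and the atoms $\langle p\rangle$ have single-atom conditions. For disequality families, $\mathcal K=\mathrm{coC_=P}$, and (F2) gives

$$\exists\,\mathrm{C_=P}=\mathrm{NP}^{\mathrm{PP}},\qquad \exists\forall\,\mathrm{coC_=P}=\exists\,\mathrm{coNP}^{\mathrm{PP}}=\Sigma_2^{\mathrm{PP}}.$$

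*Case (A) in the flat and threshold rows.* Let $\mathcal K$ be NP or $\mathrm{NP}^{\mathrm{PP}}$, respectively. Consider a clocked polynomial-time machine that makes logarithmically many queries to some $Q\in\mathcal K$. On a given input, list the polynomially many sequences of answers that lead to rejection.

For the $i$-th sequence, let $\varphi_i$ test that all queries answered "yes" belong to $Q$. Let $\psi_i$ test that some query answered "no" belongs to $Q$. Both properties are in $\mathcal K$, so Lemma 4 provides the tests. The sequence describes the actual run exactly when $\varphi_i$ holds and $\psi_i$ fails. By Lemma 7(1), the machine accepts exactly when $\Pi_A$ is G-coherent. □

**Proof of Theorem 5.** Let $p$ be the query atom. Add the requirement $p\in I$ to the procedures for Theorem 2 to decide brave reasoning. Add $p\notin I$ to decide the complement of cautious reasoning. In the $\Theta_2^O$ procedure, the requirement is placed in the last query. None of the bounds changes.

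For hardness, an atom with a fresh predicate is a cautious consequence exactly when the program is G-incoherent. If that atom is added as a fact, it is a brave consequence exactly when the original program is G-coherent. Now apply Theorem 4. □

## Appendix B. Proofs of Section 4

**Proof of Theorem 6.** By Theorem 1, G-coherence of the source programs is $\Sigma^P_4$-complete. It therefore suffices to show that F-coherence of the target programs is in $\Sigma^P_3$ if $\Gamma'$ is monotone, and $\Sigma^P_4$-hard otherwise.

Let $\Gamma'$ be monotone. Evaluation is in NP by Lemma 1, so being a model is in coNP. A set $J$ violates the F-reduct for $I$ exactly when there is an instance $r$ such that $I\models B(r)$, $J$ satisfies the unnegated atoms and the aggregate atoms of $B(r)$, and $H(r)\cap J=\emptyset$. This is an NP condition. Quantifying existentially over $I$ and universally over $J\subsetneq I$ gives $\Sigma^P_3$.

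Let $\Gamma'$ be non-monotone, and consider a formula $\exists u\forall v'\exists z\forall y\,C$. Lemma 6 yields a test $\beta(\bar U,\bar V',\bar H)$ over $\Gamma'$. The formula is true exactly when, for some $u$, this test holds at $(u,v',h)$ for all $v'$ and $h$. Form $\Pi_C(\beta)$ with $\bar V=(\bar V',\bar H)$, and replace $w\leftarrow\langle w\rangle$ by $w\leftarrow{\sim}w$.

The new rule is violated if $w\notin I$, and is absent from the reduct otherwise. The proof of Lemma 7(3) therefore still applies, and the program is G-coherent exactly when the formula is true.

All remaining aggregate atoms are over static predicates. For $D\subseteq J\subseteq I$, they depend only on $D$ and have the same value in $J$ as in $I$. Hence the same subsets of $I$ satisfy the F-reduct and the G-reduct. The program is thus F-coherent exactly when it is G-coherent. Its arity is two, which completes the proof. □
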